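# Forecasting Lightning: The Value of Foresight in Bitcoin Transaction Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The users of a transaction channel must divide its funds before they know who will pay whom. We ask how many blockchain transactions they would save if they knew all their future transfers. We assume that transfers arrive as Poisson processes, that their sizes are independent draws from arbitrary fixed distributions, and that every transfer must be executed.

For a two-party channel of given capacity, foresight saves at most a factor of $2$, and at most a factor of $3$ over always splitting the funds equally. Both constants are optimal. For a channel shared by $k$ users, the worst-case factor is $(c^*+o(1))k$, where $c^*$ is an explicit constant, numerically about $0.99$.

## 1 Introduction

A transaction channel lets two users pay each other off the blockchain until one of them runs short of funds. The channel must then be reset by a blockchain transaction. Brânzei, Segal-Halevi and Zohar [BSZ17] computed the time between resets for transfers of a fixed size, and derived from it the optimal capacity and the equilibrium mining fee. Sizes that vary from transfer to transfer were studied by simulation. Their paper closes with a second model, in which the sequence of transfers is given in advance.

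In this work we ask how far apart these two models can be. Some resets are forced, because no division of the funds could have carried the transfers. Others occur only because the users chose the wrong division. How much of the demand for blockchain space can be of the second kind?

**Summary of our findings.** Throughout, arrivals are Poisson, sizes are independent with distributions that do not change over time, every transfer is executed, and all blockchain transactions have the same price. The general bounds need no symmetry or moment assumptions.

- In a two-party channel of given capacity, always restoring one well-chosen division needs at most twice as many resets in the long run as the best policy with complete foresight (Theorem 3.3). Restoring the equal division needs at most three times as many (Theorem 3.4). Neither constant can be lowered.
- For symmetric transfers with the power-law sizes of [BSZ17], the factor tends to $\pi/2$ as the capacity grows (Theorem 4.1).
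- Counting both fees and interest, a channel of fixed capacity is within a factor $4$ of any policy that uses foresight to resize it (Theorem 3.5). A fixed star is within a factor $8$ of any network of two-party channels run with foresight (Theorem 5.1). We do not claim that these two constants are optimal.
- For one channel shared by $k$ users, the worst-case factor is $(c^*+o(1))k$ as $k\to\infty$ (Theorem 6.1).

The first result is an inequality for every nonconstant real random walk. The expected time until its range exceeds $w$ is at most twice its largest expected exit time from an interval of length $w$.

### 1.1 An overview of our approach

**Two users.** For atomless distributions, the expected number of transfers until a reset under foresight is a product of two factors. They are the corresponding numbers when all funds start with one user or with the other. We turn the lifetime, as a function of the initial balance, into two probability distributions, and the product appears as the probability of a tie between them. The one-step recurrence for the lifetime bounds this probability.

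**Many users.** A channel with many users is reset so soon that the main danger to each user is a single large payment. Putting a price on capital reduces the problem to one user, for whom uniformly distributed payments turn out to be the worst case.

### 1.2 Related Work

Channel costs under random transfers are studied in [BSZ17, GHS24], and failure times of networks in [AGPS25]. Stars are shown to be 2-approximations in [AWW18, SZ20], and Section 5 reuses their charging argument.

Online and offline channel management have been compared for adversarial sequences. Impossibility results appear in [ABWW19, FNS21]. In a model with rejections and rebalancing cycles of length $C+1$, [BCM+22] obtain the ratio $7+2\lceil\log C\rceil$ by locking a multiple of the offline funds. They observe much better ratios in experiments on random sequences. Our sharp bounds concern random sequences and give both policies the same funds. Multi-party channels were proposed in [BDW18], and [Pic26] studies the wealth distributions that they can support.

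Theorem 3.3 is a prophet inequality in the spirit of [KS77], although the decision here is a starting point rather than a stopping time. Pruitt's exit-time estimates [Pru81] imply it with an unspecified absolute constant, which is the best earlier bound we know. The range, and the time at which it exceeds a level, have been computed for Brownian motion and simple random walks [Fel51, NR71, VT95]. Our product formula is the classical Wiener–Hopf splitting of a path at its minimum. The rest of that proof was suggested by the energy identities behind Modica-type estimates for nonlocal equations [CS14].

## 2 Model

The transfers are generated as follows.

- User $i$ pays user $j$ at the times of a Poisson process of rate $\lambda_{i,j}$ [transfers-per-day]. The total rate is $\ell>0$.
- The size of each transfer [bitcoins] is drawn from a distribution on $(0,\infty)$ that may depend on $(i,j)$. All arrival processes and sizes are independent.

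Let $S^i_t$ be the net amount received by user $i$ up to time $t$, so that $\sum_i S^i_t=0$.

A channel of capacity $w$ [bitcoins] holds nonnegative balances that sum to $w$. It has two users, except in Section 6. Every transfer is executed on arrival. A *reset* is a blockchain transaction that sets the balances arbitrarily and may also settle a transfer that has just arrived. A direct blockchain transfer counts as a reset.

As in [BSZ17], a reset uses $a$ records at a price of $\phi$ each, and the supply is $\tau$ records per day. Locking $w$ bitcoins costs $rw$ per day, which is the first-order interest cost used there.

An *online* policy knows the distributions and the past, and may randomize. An *offline* policy also knows all future transfers. Policies are compared by their long-run expected number of resets, or cost, per day.

Define
$$D^i_t=\max_{s\le t}(-S^i_s),\qquad W_t=\sum_i D^i_t .$$
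Initial balances $x$ carry all transfers up to time $t$ exactly when $x_i\ge D^i_t$ for all $i$. Hence the lifetime from $x$ and the lifetime with foresight are
$$L_x=\inf\{t: D^i_t>x_i\text{ for some }i\},\qquad L^*=\max_x L_x=\inf\{t:W_t>w\}.$$
We write
$$T_x(w)=\mathbb E L_x,\qquad T(w)=\max_x T_x(w),\qquad T^*(w)=\mathbb E L^*\qquad\text{[days]}.$$
These are finite, since on each day there is a fixed positive probability that some user pays a net amount above $w$. The maximum exists because $L_x$ is upper semicontinuous in $x$ and bounded by $L^*$.

For two users, Alice and Bob, $x\in[0,w]$ denotes Alice's balance and $S$ her net receipts. Then $W_t$ is the range $R_t=\max_{s\le t}S_s-\min_{s\le t}S_s$.

## 3 Analysis of a Single Channel

### 3.1 Channel Lifetime

The first two lemmas hold for any number of users.

**Lemma 3.1 (Reset rates).** *At capacity $w$, the least long-run number of resets per day is $1/T(w)$ for online policies and $1/T^*(w)$ for offline policies.*

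*Proof.* For an online policy, the time from one reset to the next has conditional mean at most $T(w)$. If there are $N_t$ resets by time $t$, Wald's argument gives $t\le T(w)(\mathbb E N_t+1)$. The rate $1/T(w)$ is attained by restoring a maximizing $x$ whenever a transfer does not fit.

For offline policies, cut time into phases, each ending as soon as no initial balances can carry its transfers. The phase lengths are independent copies of $L^*$. Every policy resets in every phase, counting its right endpoint and not its left. With foresight, resets at the endpoints suffice. The renewal theorem completes the proof. ∎

**Lemma 3.2 (Early failure).** *For all $t\geq 0$, we have $\Pr(L^*\le t)\le t/T^*(w)$.*

*Proof.* If $L^*>t$, then $L^*-t$ is at most the lifetime with foresight of the transfers after time $t$, which are independent of the past. Thus $T^*\le t+\Pr(L^*>t)\,T^*$. ∎

**Theorem 3.3 (Value of foresight).** *For every two-party channel,*
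$$T^*(w)\le 2\,T(w).$$
*The constant cannot be lowered, even for symmetric transfers of a single coin.*

*Proof.* We count lifetimes in transfers, including the one that does not fit. This multiplies their means by $\ell$. Let $Z$ be the signed amount that Alice receives in one transfer, and let $(V_n)$ be the random walk with steps distributed as $Z$. Put $e(x)=\ell T_x(w)$ on $[0,w]$ and $e(x)=0$ elsewhere. Let $\bar e=\max e$ and $e^*=\ell T^*(w)$. Until Step 4, assume that $Z$ has no atoms.

*Step 1: a product formula.* We have
$$e^*=\sum_{n\ge0}\Pr(V_0,\dots,V_n\text{ have range at most }w).$$
The minimum of $V_0,\dots,V_n$ is almost surely attained only once. The range is at most $w$ and the minimum is at $j$ exactly when

- $V_{j-i}-V_j\in[0,w]$ for $0\le i\le j$, and
- $V_{j+i}-V_j\in[0,w]$ for $0\le i\le n-j$.

These events are independent. The first has the probability that a channel started at $w$ carries $j$ transfers. The second has the probability that a channel started at $0$ carries $n-j$ transfers. Summing over $j$ and $n$ gives
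$$e^*=e(0)\,e(w).\tag{1}$$

*Step 2: two envelopes.* Conditioning on the first transfer gives $e(y)\le 1+\mathbb E\,e(y+Z)$ for every real $y$. Define
$$M(x)=\sup_{y\le x}e(y),\qquad \widehat M(x)=\sup_{y\le x}e(w-y).$$
Taking suprema, we get for every real $x$
$$M(x)\le 1+\mathbb E\,M(x+Z),\qquad \widehat M(x)\le 1+\mathbb E\,\widehat M(x-Z).\tag{2}$$
Since $Z$ has no atoms, $e$ is continuous on $[0,w]$ by dominated convergence. So $M/\bar e$ and $\widehat M/\bar e$ are distribution functions. Their atoms at $0$ have masses $e(0)/\bar e$ and $e(w)/\bar e$.

*Step 3: the probability of a tie.* Let $X$ and $Y$ have these two distribution functions, with $X,Y,Z$ independent. Evaluate the first inequality of (2) at $Y$ and the second at $X$, and take expectations:
$$\Pr(X\le Y)\le \frac1{\bar e}+\Pr(X\le Y+Z),\qquad \Pr(X\ge Y)\le \frac1{\bar e}+\Pr(X\ge Y+Z).$$
The left sides sum to $1+\Pr(X=Y)$. The two probabilities on the right sum to $1$, because $Z$ has no atoms. With (1), this gives
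$$\frac{e^*}{\bar e^{\,2}}=\Pr(X=Y=0)\le\frac2{\bar e},$$
that is, $e^*\le2\bar e$.

*Step 4: atoms.* Add independent noise, uniform on $[-\varepsilon^2,\varepsilon^2]$, to every step, and use capacity $w+\varepsilon$. By the above, $e^*_\varepsilon\le2\bar e_\varepsilon$. During the first $1/\varepsilon$ steps the noise changes the range by at most $\varepsilon$, so $\liminf_{\varepsilon\to0} e^*_\varepsilon\ge e^*$.

Take a sequence $\varepsilon\to0$ along which maximizers $x_\varepsilon$ converge to some $x\in[0,w]$. If $x+V_n\notin[0,w]$, then for small $\varepsilon$ the perturbed walk from $x_\varepsilon$ is outside $[0,w+\varepsilon]$ at step $n$. The perturbed lifetimes also have a common integrable bound, namely the waiting time for a long enough run of steps that have one sign and are bounded away from zero. The reverse Fatou lemma gives $\limsup\bar e_\varepsilon\le e(x)\le\bar e$. Hence $e^*\le2\bar e$.

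*Tightness.* Let $Z=\pm1$ with equal probabilities, and let $w$ be even. The gambler's ruin formula gives $e(x)=(x+1)(w+1-x)$ at integers, and $\bar e=(w+2)^2/4$. By the same formula, raising the range from $j$ to $j+1$ takes $j+1$ steps on average. So $e^*=(w+1)(w+2)/2$, and the ratio $2(w+1)/(w+2)$ tends to $2$. ∎

**Remark.** Independence alone is not enough. Let $w=1$. In round $j\ge1$, Alice pays an independent amount $U_j$, uniform on $[0,2\cdot3^{-j}]$, then receives $1-3^{-j}$, and then pays this last amount back. With foresight she starts with $\sum_j U_j$ and never resets. An online policy that enters round $j$ with balance $x$ must reset unless $x-U_j\in[0,3^{-j}]$. So it resets in each round with probability at least $1/2$.

### 3.2 Channel Initialization

The best initial balance depends on the distribution of transfers. Users who do not know that distribution can use the equal split.

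**Theorem 3.4 (Equal split).** *For every two-party channel, $T^*(w)\le3\,T_{w/2}(w)$. The constant is attained.*

*Proof.* Cut the path of $S$ into *legs*, each ending when $S$ is more than $w/2$ away from its value at the start of the leg. The legs are independent and identically distributed, with mean duration $T_{w/2}(w)$. Each goes up with some probability $p$ and down with probability $q=1-p$.

Let $N$ be the index of the first leg that has the same direction as its predecessor. By the end of that leg the range exceeds $w$. Counting alternating sequences gives
$$\mathbb E N=2+3\sum_{j\ge1}(pq)^j\le3,$$
and Wald's identity proves the bound. For symmetric single-coin transfers and $w=1$, we have $T^*=3/\ell$ and $T_{1/2}=1/\ell$. ∎

### 3.3 Channel Capacity

Suppose now that a reset may also change the capacity. An offline policy can then enlarge the channel just before a busy period and shrink it afterwards.

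The initial balances that survive to time $t$ form an interval of length $(w-R_t)^+$. Therefore
$$\int_0^wT_x(w)\,dx=\mathbb E\int_0^\infty(w-R_t)^+\,dt=\int_0^wT^*(v)\,dv.\tag{3}$$

**Theorem 3.5 (Foresight with resizing).** *For two users and $r,\phi>0$, there is an online policy with a fixed capacity and a fixed initial balance whose long-run cost is at most $4$ times that of any offline policy that may resize the channel.*

*Proof.* Let $\sigma=\inf\{t:rtR_t\ge a\phi\}$, which has a finite positive mean. Cut time into phases by applying this rule repeatedly. In each phase, a policy either resets or keeps a capacity of at least the range of that phase. In both cases it pays at least $a\phi$. So every policy costs at least $a\phi/\mathbb E\sigma$ per day.

Since $R$ is nondecreasing, $R_t\le a\phi/(r\sigma)$ for all $t<\sigma$. By (3),
$$wT(w)\ge\mathbb E\int_0^\sigma(w-R_t)\,dt\ge w\,\mathbb E\sigma-\frac{a\phi}r .$$
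For $w=2a\phi/(r\,\mathbb E\sigma)$ this gives $T(w)\ge\mathbb E\sigma/2$. The online cost $rw+a\phi/T(w)$ is then at most $4a\phi/\mathbb E\sigma$. ∎

## 4 Pairs Topology

Suppose that $n$ users form $n/2$ pairs, each with its own channel. By Theorem 3.3, traffic that fits into $\tau$ records per day with foresight fits into $2\tau$ without it, at the same capacities. For the distribution simulated in [BSZ17] we can say more.

**Theorem 4.1 (Power-law transfers).** *Let the two directions have equal rates, and let sizes have density $z_{\min}/z^2$ on $[z_{\min},\infty)$. As $w\to\infty$,*
$$T(w)\sim T_{w/2}(w)\sim\frac{w}{\pi\ell z_{\min}},\qquad T^*(w)\sim\frac{w}{2\ell z_{\min}}.$$

*Proof.* We have $\mathbb E(1-\cos\xi Z)\sim\frac\pi2z_{\min}|\xi|$ as $\xi\to0$. Measure money in units of $w$ and time in units of $w/(\ell z_{\min})$. Then $S$ converges to the Cauchy process with exponent $\frac\pi2|\xi|$. Its mean exit time from $[0,1]$, started at $u$, is $\frac2\pi\sqrt{u(1-u)}$ [Get61].

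Whenever $x/w\to u$, the rescaled lifetimes converge in law, because the Cauchy process immediately enters both open half-lines at its starting point. They are bounded by the waiting time for a transfer larger than $w$, which is exponential with mean $1$. So their means converge, uniformly in $u$. This gives the claims about $T$ and $T_{w/2}$.

By (3), $\int_0^wT^*(v)\,dv\sim w^2/(4\ell z_{\min})$. Since $T^*$ is nondecreasing, the monotone density theorem gives the last claim. ∎

**Corollary 4.2 (Equilibrium fee).** *Let every pair have these transfers, at rate $\ell$, and choose a fixed capacity that minimizes its cost. As $n\to\infty$, any market-clearing fee for online users satisfies*
$$\phi_{eq}\sim\pi\,a\ell z_{\min}r\Big(\frac n{2\tau}\Big)^2 .$$
*For users with foresight, $\pi$ is replaced by $2$.*

*Proof.* Suppose the lifetime is asymptotic to $w/A$. As $\phi\to\infty$, optimal capacities are asymptotic to $\sqrt{aA\phi/r}$, and the demand of a pair is asymptotic to $\sqrt{aAr/\phi}$ records per day. Market clearing requires the average demand to be $2\tau/n$. This forces $\phi\to\infty$ and gives the formula. ∎

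The exponents $1/2$, $-1/2$ and $2$ for capacity, demand and fee agree with those fitted in [BSZ17], whose simulated policy may also drop transfers.

## 5 Star Topology

We now let the offline policy run an arbitrary changing network of two-party channels, with any number of intermediaries. It may split and route transfers, and rebalance off-chain, at no charge. Each blockchain transaction involves at most two nodes.

**Theorem 5.1 (A fixed star).** *For any rates and size distributions, some online star centered at a bank, with fixed capacities and initial balances, has long-run cost at most $8$ times that of any such offline policy.*

*Proof.* Charge each user the full cost of all her channels and of all blockchain transactions that involve her. The charges sum to at most twice the offline cost.

Between two blockchain transactions involving user $i$, the total capacity of her channels is constant. Her total balance follows $S^i$, since forwarding and rebalancing leave it unchanged. So her charge is the cost of an offline policy, with resizing, for one channel driven by $S^i$. Her channel with the bank is driven by the same process, and by Theorem 3.5 it can be run at $4$ times her charge or less. ∎

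## 6 Multi-Party Channels

Let $\rho_k$ be the supremum of $T^*(w)/T(w)$ over all capacities, rates and size distributions, for one channel shared by $k$ users. Theorem 3.3 says that $\rho_2=2$.

Let $N$ be a Poisson process of rate $1$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Define
$$g(t)=\mathbb E\max_{s\le t}\Big(U_1+\dots+U_{N_s}-\frac s2\Big),\qquad c^*=\max_{t\ge0}\;t\,(1-g(t)).$$
The function $g$ is continuous and increases from $0$ to $\infty$, so the maximum exists and is positive. Numerical integration gives $c^*\approx0.99$ at $t\approx2.6$. No proof uses these values.

**Theorem 6.1 (Value of foresight for many users).** *As $k\to\infty$, we have $\rho_k/k\to c^*$.*

### 6.1 Lower bound

Let user $k$ be a bank. Each other user pays the bank at rate $1$, in amounts uniform on $[0,1]$. The bank pays each of them the amount $1/k$ at rate $k/2$. Let $t$ attain $c^*$, fix a small $\varepsilon>0$, and put $w=k(g(t)+\varepsilon)$.

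For $i<k$, the process $-S^i$ differs from the one defining $g$ by a martingale of variance $t/(2k)$ at time $t$. By Doob's inequality, the independent variables $D^i_t$ have mean $g(t)+o(1)$ and bounded variance. Similarly, $\mathbb E D^k_t=O(\sqrt k)$. Hence $W_t/k\to g(t)$ in probability, and $T^*\ge t-o(1)$.

Now fix any initial balances $x$. Transfers in which some user $i<k$ pays more than $x_i+\varepsilon$ arrive at total rate at least $h=(k-1)(1-\varepsilon)-w$. The probability $p_k$ that some user $i<k$ receives more than $\varepsilon$ by time $\varepsilon$ is exponentially small in $k$. So $\Pr(L_x>s)\le e^{-hs}+p_k$ for $s\le\varepsilon$. The Markov property gives
$$T\le\frac1h+\varepsilon p_k+(e^{-h\varepsilon}+p_k)\,T .$$
Thus $T\le(1+o(1))/h$, and $\liminf\rho_k/k\ge t(1-g(t)-2\varepsilon)$. Letting $\varepsilon\to0$ gives $\liminf\rho_k/k\ge c^*$.

### 6.2 Analysis of a single user

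We first show that a small share of the capacity protects each user for a short time.

**Lemma 6.2 (Small reserves).** *For every $\delta>0$ there is a constant $C$, depending only on $\delta$, with the following property. If $w=1$ and $T^*\ge1$, there are $y_i\ge0$ with $\sum_iy_i\le\delta$ such that $\Pr(D^i_s>y_i)\le Cs$ for all $i$ and $s$.*

*Proof.* Let $t=1/8$, and let $R^i$ be the range of $S^i$ on $[0,t]$. By Lemma 3.2, $\Pr(W_t>1)\le1/8$. By time reversal, $\sum_i\max_{s\le t}S^i_s$ has the law of $\sum_i(S^i_t+D^i_t)=W_t$. So the event $E=\{\sum_iR^i\le2\}$ has probability at least $3/4$. If $\mu_i$ is a median of $R^i$, then
$$2\ge\sum_i\mathbb E[R^i;E]\ge\frac14\sum_i\mu_i .$$
Put $j=\lceil16/\delta\rceil$ and $y_i=2\mu_i/j$, so that $\sum_iy_i\le\delta$.

The claim is trivial for a user with no transfers. For any other user, cut $S^i$ into legs as in Theorem 3.4, with threshold $y_i/2$. A run of $j$ legs in one direction makes the range exceed $\mu_i$, and such a run appears within $2^{j+1}$ legs on average. The mean time for the range to exceed $\mu_i$ is at least $t/2$. By Wald's identity, a leg has mean duration at least $2^{-j-5}$.

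The range cannot exceed $y_i$ before the first leg ends. Lemma 3.2, for a two-party channel of capacity $y_i$ driven by $S^i$, now gives the claim with $C=2^{j+5}$. ∎

Next we bound the capital that a user needs even with foresight. Let $\Pi$ be a Poisson point process of unit intensity on $[0,1]\times(0,\infty)$. For integrable $f\ge0$ and real $m$, put
$$Y^f_s=\sum_{(t,u)\in\Pi,\ t\le s}f(u)-s\int f,\qquad \Psi(f,m)=\mathbb E\sup_{s\le1}\,(Y^f_s-ms).$$
For $c\ge0$, let $f_c(u)=(c-u)^+$ and $G(c,m)=\Psi(f_c,m)$. The process $Y^{f_c}$ has jumps uniform on $[0,c]$ at rate $c$, so $G(c,0)=c\,g(c)$.

**Lemma 6.3 (Pricing the drift).** *The function $\Psi$ is nondecreasing in $f$. Moreover, there is $b\in(0,1)$ such that $G(c,m)+bm\ge c-c^*$ for all $c\geq 0$ and all $m$.*

*Proof.* Since $Y^f$ is linear in $f$, the function $\Psi$ is jointly convex. If $f\le f'$, then $f=\int_0^1f'\mathbf 1_{A_v}\,dv$, where $A_v=\{f>vf'\}$. The process $Y^{f'}$ is $Y^{f'\mathbf 1_{A_v}}$ plus an independent centered process. Applying Jensen's inequality twice,
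$$\Psi(f,m)\le\int_0^1\Psi(f'\mathbf 1_{A_v},m)\,dv\le\Psi(f',m).$$

As $f_c$ is convex in $c$, it follows that $G$ is jointly convex. So $m\mapsto\sup_c\,(c-G(c,m))$ is concave. It is $1$-Lipschitz and equals $c^*$ at $0$. Any supergradient $b$ at $0$ satisfies the stated inequality.

Fix $c>c^*$. By dominated convergence, $G(c,m)\to0$ as $m\to\infty$, which forces $b>0$. Likewise $G(c,m)+m\to\mathbb E Y^{f_c}_1=0$ as $m\to-\infty$, which forces $b<1$. ∎

For a path $X$ on $[0,1]$ with $X_0=0$, define
$$F(X)=\sup_{s\le1}(-X_s)+bX_1 .$$
Then
$$F(X)\ge\min(b,1-b)\,|X_1|,\qquad \sum_iF(S^i)=W_1 .\tag{4}$$

**Lemma 6.4 (Uniform payments are extremal).** *For every $\varepsilon>0$ there is $\eta\in(0,1/2]$ such that for every $C$ there is $K$ with the following property. Let $0\le c\le C$, and let $X$ be a compound Poisson process whose jumps below $-x$ have rate at least $c-x$, for every $x>0$. Then*
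$$c\le c^*+\varepsilon+(1-\eta)\,\mathbb E\min(F(X),K).$$

*Proof.* Let $\Gamma(c)=\inf_m(G(c,m)+bm)$. The quantity minimized is the mean of $F$ on the path $ms-Y^{f_c}_s$. By (4) and the central limit theorem, $\Gamma(c)$ grows at least as a constant times $c^{3/2}$. So $\Gamma(c)\ge2c$ for all $c$ above some $c_0$. Choose $\eta\le1/2$ with $\eta c_0\le\varepsilon/2$. Using Lemma 6.3 for $c\le c_0$, we obtain
$$c\le c^*+\varepsilon/2+(1-\eta)\Gamma(c)\qquad\text{for all }c\ge0.\tag{5}$$

Suppose that no $K$ works, and let $(X^n,c_n)$ violate the claim for $K=n$. By (4), the variables $X^n_1$ are tight. Along a subsequence, $c_n\to c$ and $X^n_1$ converges in law to $X_1$, for some Lévy process $X$. For Lévy processes, this implies that the tails of the Lévy measures converge at continuity points. It also implies that, in a suitable coupling, the paths converge uniformly on $[0,1]$ in probability [Kal02, Theorems 15.14 and 15.17]. Fatou's lemma gives
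$$(1-\eta)\,\mathbb E F(X)\le c-c^*-\varepsilon.\tag{6}$$
In particular, $X_1$ has a finite mean $m$.

The rate $\nu(x)$ of jumps of $X$ below $-x$ is at least $c-x$. Put $f(u)=\inf\{x>0:\nu(x)\le u\}$ for $u<c$, and $f(u)=0$ otherwise. This function describes the largest downward jumps of $X$, of total rate $c$. It is integrable, and $f\ge f_c$. Separating these jumps writes $X_s$, in law, as $ms-Y^f_s$ plus an independent centered Lévy process. By Jensen's inequality and Lemma 6.3,
$$\mathbb E F(X)\ge\Psi(f,m)+bm\ge\Gamma(c).$$
This contradicts (5) and (6). ∎

### 6.3 Upper bound

Fix $\varepsilon\in(0,1)$. Take $\eta$ from Lemma 6.4 and put $\delta=\eta/7$. Then take $C$ from Lemma 6.2 and $K$ from Lemma 6.4, and put
$$\kappa=\varepsilon\delta^2/8,\qquad \Lambda_0=\max(K/\kappa,\ C/\delta).$$
All these constants depend only on $\varepsilon$.

Consider any channel with $k$ users. If $w=0$, then $T^*=T$. Otherwise rescale money and time so that $w=1$ and $T^*=1+\varepsilon$. Let $y_i$ be the reserves of Lemma 6.2, and let $\nu_i(x)$ be the rate at which user $i$ pays amounts above $x$. Letting $s\to0$ in that lemma gives $\nu_i(y_i)\le C$.

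*Step 1: a budget in expectation.* Let $\xi_i=\min(F(S^i),\kappa)$ and $\mu=\sum_i\mathbb E\xi_i$. We claim that $\mu\le1+\delta$. By (4) and Lemma 3.2,
$$\Pr\Big(\sum_i\xi_i\le1\Big)\ge\Pr(L^*>1)\ge\varepsilon/2 .$$

We bound the variance by Hoeffding's projection argument. Let $v_{ij}$ be the variance of the conditional mean of $\xi_i$, given the transfers between $i$ and $j$. Given these transfers, $\xi_i$ and $\xi_j$ are independent, so $\operatorname{Cov}(\xi_i,\xi_j)\le(v_{ij}+v_{ji})/2$. Different pairs have independent transfers, so $\sum_{j\ne i}v_{ij}\le\operatorname{Var}\xi_i$. Hence
$$\operatorname{Var}\sum_i\xi_i\le2\sum_i\operatorname{Var}\xi_i\le2\kappa\mu .$$
If $\mu>1+\delta$, Chebyshev's inequality gives $\varepsilon/2\le2\kappa\mu/(\mu-1)^2<4\kappa/\delta^2=\varepsilon/2$. This contradiction proves the claim.

*Step 2: a price for capital.* For $\Lambda\ge\Lambda_0$, let
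$$c_i=\min_{x\ge0}\,\big(\nu_i(x)+\Lambda x\big)\le C+\Lambda y_i .$$
The minimum exists because $\nu_i$ is lower semicontinuous. The jumps of $\Lambda S^i$ below $-x$ have rate $\nu_i(x/\Lambda)\ge c_i-x$. Apply Lemma 6.4 to $\Lambda S^i$ with $c=\min(c_i,C)$. Since $K\le\Lambda\kappa$, we get
$$c_i\le c^*+\varepsilon+(1-\eta)\Lambda\,\mathbb E\xi_i+\Lambda y_i .$$

Call a vector $x$ *$\Lambda$-optimal* if each $x_i$ attains $c_i$. Summing over $i$ and using Step 1, every such vector satisfies
$$\sum_i\nu_i(x_i)+\Lambda\sum_ix_i\le(c^*+\varepsilon)k+(1-5\delta)\Lambda .\tag{7}$$
It also satisfies $x_i\le c_i/\Lambda\le2\delta$ for each $i$.

*Step 3: choosing the price.* We find a vector $x$ with
$$\sum_ix_i\le1-2\delta,\qquad \sum_i\nu_i(x_i)\le h:=(c^*+\varepsilon)k+\Lambda_0 .\tag{8}$$
By (7), for large $\Lambda$ the optimal vectors have sum at most $1-4\delta$. Limits of optimal vectors are optimal at the limiting price. So there is a least $\Lambda\ge\Lambda_0$ at which some optimal vector has sum at most $1-4\delta$.

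If $\Lambda=\Lambda_0$, this vector satisfies (8) by (7). Otherwise, a limit from smaller prices gives a $\Lambda$-optimal vector with sum at least $1-4\delta$. Passing from one vector to the other, one coordinate at a time, we find a $\Lambda$-optimal vector with sum in $[1-4\delta,1-2\delta]$. Again (7) gives (8).

*Step 4: the lifetime.* Give each user $i$ a balance of at least $x_i+2y_i$, which is possible by (8). With probability at least $e^{-hs}$, no user $i$ makes a payment above $x_i$ by time $s$.

On that event, when $S^i$ first falls below $-y_i$ it is still at least $-y_i-x_i$. To exhaust her balance it must then fall by more than $y_i$ again. By the strong Markov property and Lemma 6.2, both falls occur by time $s$ with probability at most $(Cs)^2$. So the channel survives to time $s$ with probability at least $e^{-hs}-kC^2s^2$. Integrating over $0\le s\le k^{-3/4}$ gives
$$T\ge\frac{1-e^{-hk^{-3/4}}}h-\frac{C^2}{3k^{5/4}}=\frac{1-o(1)}{(c^*+\varepsilon)k},$$
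uniformly over channels with $k$ users. Hence $\limsup\rho_k/k\le(1+\varepsilon)(c^*+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof of Theorem 6.1. ∎

## 7 Discussion

In our model, at least half of the resets of a well-run two-party channel would be needed even with perfect forecasts. In a large shared channel, almost all resets may be due to uncertainty about the future.

Since $\rho_2=2$ and $c^*$ appears to lie just below $1$, it is natural to ask whether $\rho_k\le k$ for every $k$. We also leave open the best constants in Theorems 3.5 and 5.1, and the value of foresight when users may decline transfers.
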